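# Optimal weights for free infinite divisibility of distributions with free Poisson term

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ have density proportional to $\sqrt{(b-x)(x-a)}\,w(x)$ on $(a,b)$, where $w$ is positive and real analytic on $(0,\infty)$. Morishita and Ueda found sums of powers $w$ for which $X^r$ is freely infinitely divisible (FID) for all $0<a<b$ and all $r\ge1$. For each fixed $r\ge1$, we determine every weight $w$ for which $X^r$ is FID on all supports. It suffices to test arbitrarily short supports around each point, and the weights are parametrized by two operator monotone functions and a number in $[0,1]$. We deduce that (i) the exponents $r\ge1$ that work on all supports form a closed, possibly empty, interval, (ii) every nonempty closed subinterval of $[1,\infty)$ occurs, even a single point, and (iii) all $r\ge1$ work if and only if $1/w$ is a bijection of $(0,\infty)$ with operator monotone inverse.

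## 1 Introduction

Classical infinite divisibility is not preserved by powers of random variables, but some of its subclasses are. The best known is the class of hyperbolically completely monotone densities. It is stable under $X\mapsto X^r$ for $|r|\ge1$, and it has an explicit integral representation [Bon92].

In free probability, powers have been studied for particular families. Hasebe [Has16] proved that $X^r$ is FID for $r\le0$ and $r\ge1$ when $X$ is free Poisson without an atom. Eisenbaum [Eis12] showed that the square of a non-centered semicircular variable is not FID. Morishita and Ueda [MU18] considered the laws

$$
X\sim \mu^w_{a,b}:=C\sqrt{(b-x)(x-a)}\,w(x)\,1_{(a,b)}(x)\,dx,\qquad 0<a<b, \tag{1.1}
$$

with $w(x)=\sum_{k=1}^N\alpha_kx^{-1-l_k}$ and $\alpha_k>0$. These are the generalized power distributions with free Poisson term (GPFP), and they include the free generalized inverse Gaussian laws of [HS17]. If all $l_k$ lie in an interval $[t,t+1]$ with $t\ge0$, then for all $a,b$ and $r\ge1$ the law of $X^r$ belongs to the subclass UI of FID. If all $l_k\in[0,1]$, the same holds for $r\le-1$. Two examples in [MU18], obtained from Hankel determinants, show that some hypothesis is needed. Higher Hankel obstructions for beta laws appear in [Yu26].

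We ask how far the hypothesis on $w$ can be relaxed. A *weight* is a positive real analytic function on $(0,\infty)$. We call it *$r$-admissible* if $X^r$ is FID for every choice of $0<a<b$ in (1.1), and we put

$$
E(w):=\{r\ge1:\ w\text{ is $r$-admissible}\}.
$$

We prove the following.

1. For $r\ge1$, admissibility is a local property. If every point lies in arbitrarily short supports on which $X^r$ is FID, then $X^r$ is FID on every support (Theorem 3.3).
2. For $r\ge1$, the $r$-admissible weights are exactly those given parametrically by
$$
x^r=\frac{A(p)}{B(q)},\qquad x^{1-r}w(x)=\frac{pq}{A(p)^{1/r}},\qquad p,q>0,\quad \tau p+(1-\tau)q=1, \tag{1.2}
$$
where $\tau\in[0,1]$, the functions $A,B$ are positive and operator monotone on $(0,\infty)$, and $x$ ranges over all of $(0,\infty)$ (Theorem 4.2).
3. The set $E(w)$ is empty or a closed interval (Theorem 4.4). Every nonempty closed subinterval of $[1,\infty)$ occurs (Theorem 5.1).
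4. We have $E(w)=[1,\infty)$ if and only if $1/w$ is a bijection of $(0,\infty)$ with operator monotone inverse (Corollary 4.5).

The last statement is the optimal form of the main theorem of [MU18]. It includes laws outside UI, which the criterion of that paper cannot reach. For GPFP weights with $l=(0,1,2)$ it gives the exact threshold $\alpha_2^2\ge3\alpha_1\alpha_3$ (Theorem 5.2). Our classification concerns the whole family (1.1). It does not decide whether an individual member of a non-admissible family is FID, and we do not treat $|r|<1$.

Continuing the Cauchy transform through the support is a method due to [BBLS11, Has14], and it is combined with the argument principle in [Has16, MU18]. Lemma 3.1 follows the straight characteristics of a complex Burgers equation, an idea used in free probability since [Voi86]. Functions with operator monotone inverse were studied by Uchiyama [Uch06]. Our main new step is to assemble the information from infinitesimal supports into one Riemann surface and then uniformize it.

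Section 2 contains preliminaries, and Section 3 proves the local-to-global property. Section 4 classifies the admissible weights. Section 5 constructs the examples in which free infinite divisibility fails.

## 2 Preliminaries

### 2.1 Notations

- $\mathbb C^\pm$ are the open upper and lower half-planes. Powers, logarithms and arguments are principal unless another branch is specified.
- For $r\ge1$ we put $W_r:=\{x:0<\arg x<\pi/r\}$ and $v(x):=x^{1-r}w(x)$. The density of $X^r$ at $z=x^r$ is proportional to $\sqrt{(b-x)(x-a)}\,v(x)$.
- $S_{a,b}(x)$ is the branch of $\sqrt{(x-a)(x-b)}$ on $\mathbb C\setminus[a,b]$ that is asymptotic to $x$ at infinity.
- Boundary values are nontangential limits, and statements about them hold almost everywhere.

### 2.2 Analytic tools in free probability theory

A *Pick function* is an analytic map $\mathbb C^+\to\mathbb C^+\cup\mathbb R$. For a compactly supported probability measure $\mu$, let

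$$
\tilde G(z)=\int\frac{\mu(dt)}{z-t}.
$$

This function maps $\mathbb C^-$ into $\mathbb C^+$ and is invertible near infinity. We state the following facts in the mirror image of the usual convention.

**Lemma 2.1** ([BV93, Theorem 5.10]). The measure $\mu$ is FID if and only if $\tilde G^{-1}$ extends to an analytic function $K$ on $\mathbb C^+$ such that $K(u)-1/u$ is a Pick function.

In this case $K(\tilde G(z))=z$ on $\mathbb C^-$, by the identity theorem. The class UI of [AH13] consists of the measures for which $\tilde G^{-1}$ has a univalent extension to $\mathbb C^+$. It is contained in FID. The class FID is closed under weak convergence (see [Has14, Section 2]).

### 2.3 Operator monotone functions

By Loewner's theorem, a real function on an open interval is operator monotone if and only if it continues analytically to a Pick function. A nonconstant operator monotone function has positive derivative. Let $\mathcal P$ be the set of positive operator monotone functions on $(0,\infty)$. Every $A\in\mathcal P$ satisfies

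$$
0\le\arg A(z)\le\arg z,\qquad z\in\mathbb C^+. \tag{2.1}
$$

See [SSV12] for these facts. Let $\mathcal P^{-1}$ be the set of increasing bijections of $(0,\infty)$ whose inverse belongs to $\mathcal P$. This set is stable under $h\mapsto1/h(1/x)$.

**Lemma 2.2.** Let $y_0>0$ and $\sigma\in[0,\infty]$. Let $g$ be analytic and zero-free in $\mathbb C^+$. Assume that $g$ is analytic near $y_0$ and real on the real axis there, with $g(y_0)=0<g'(y_0)$. Let $\Phi$ be the branch of $\arg g$ that vanishes just to the right of $y_0$. Suppose that $\Phi$ is bounded, that $\Phi\ge\pi$ on $(-\sigma,y_0)$, and that $\Phi\le0$ on the rest of $\mathbb R$.

Then the local inverse of $g$ at $y_0$ extends to a univalent map $T:\mathbb C^+\to\mathbb C^+$, and $\Phi(T(u))=\arg u$.

*Proof.* After an automorphism of $\mathbb C^+$, the zero is at $0$ and the two arcs are $(-\infty,0)$ and $(0,\infty)$. The boundary function $\rho$ of $\Phi-\arg y$ is bounded, vanishes near $0$, and satisfies $s\rho(s)\le0$. The Poisson formula gives

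$$
\log g(y)=\log y+\log g'(0)+\frac1\pi\int_{\mathbb R}\Big(\frac1{s-y}-\frac1s\Big)\rho(s)\,ds. \tag{2.2}
$$

First suppose that $\rho$ is smooth with compact support. The integral is then bounded and continuous on the closed half-plane. Fix $u\in\mathbb C^+$ and a small $\varepsilon>0$. On the four successive sides of $\{y\in\mathbb C^+:\varepsilon<|y|<1/\varepsilon\}$, starting with the positive axis, the function $\log g-\log u$ lies in the lower, right, upper and left open half-plane. It therefore has exactly one zero $T(u)$, which is simple. This defines the required extension.

In general, approximate $\rho$ boundedly and almost everywhere by smooth compactly supported functions that satisfy the same sign condition and vanish on a fixed neighborhood of $0$. The functions $g_n$ defined by (2.2) converge to $g$ uniformly near $0$, so their local inverses converge as well. By Vitali's theorem, the extensions $T_n$ converge to a nonconstant Pick function $T$. The identity $\log g(T(u))=\log u$ holds near $0$, hence on $\mathbb C^+$. It gives both remaining assertions. ∎

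## 3 Local-to-global property

Fix a weight $w$ and $r\ge1$. We consider the following condition.

**(L$_r$)** For every $c>0$, the local inverse of $x\mapsto(x-c)v(x)$ at $x=c$ extends to an analytic map $\psi_c:\mathbb C^+\to W_r$.

Assume (L$_r$). Write $(\xi,\eta)$ for the coordinates of $\mathbb C^2$, and define

$$
\eta_c(u):=\frac{u}{\psi_c(u)-c},\qquad \Pi_c(u):=\big(\psi_c(u)\eta_c(u),\ \eta_c(u)\big).
$$

At the point $\Pi_c(u)$ we have $\xi-c\eta=u$, and $x:=\xi/\eta$ equals $\psi_c(u)$. Put

$$
\Omega:=\bigcup_{c>0}\Pi_c(\mathbb C^+),\qquad \Gamma:=\{(xv(x),v(x)):x>0\},
$$
$$
U_c:=\{(\xi,\eta):\operatorname{Im}(\xi-c\eta)>0\},\qquad U:=\bigcup_{c>0}U_c.
$$

By the implicit function theorem, $\psi_c(u)$ is jointly analytic near each point $(c_0,0)$, and $\eta_c(u)=v(\psi_c(u))$ there. Vitali's theorem then shows that $\Pi$ is continuous on $(0,\infty)\times(\mathbb C^+\cup\{0\})$, with $\Pi_c(0)=(cv(c),v(c))\in\Gamma$.

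**Lemma 3.1.** Assume (L$_r$).

1. We have $\Omega\cap U_c=\Pi_c(\mathbb C^+)$ for every $c>0$. Hence $\Omega$ is a closed one-dimensional complex submanifold of $U$.
2. The surface $\Omega$ is contractible.
3. Near each point of $\Gamma$, the surface $\Omega$ consists of the points $(xv(x),v(x))$ with $x\in\mathbb C^+$. No other point of $(0,\infty)^2$ lies in the closure of $\Omega$.

*Proof.* (1) Fix $c>0$ and $u_0\in\mathbb C^+$. Choose a connected open set $O$, relatively compact in $\mathbb C^+$, that contains $u_0$ and a small disc close to $0$. If $c'$ is close to $c$, then $u':=u+(c-c')\eta_c(u)$ lies in $\mathbb C^+$ for all $u\in O$. On the small disc, $x=\psi_c(u)$ is close to $c$ and $u'=(x-c')v(x)$, so $\Pi_{c'}(u')=\Pi_c(u)$. By the identity theorem this holds on $O$.

Now fix $\omega=(\xi,\eta)\in\Omega$, and consider the interval $\{c>0:\omega\in U_c\}$. Its subset on which $\omega=\Pi_c(\xi-c\eta)$ is nonempty. It is open by the preceding paragraph and relatively closed by continuity, so it is the whole interval. Thus $\Omega\cap U_c$ is the graph of $\eta_c$ over the coordinate $\xi-c\eta\in\mathbb C^+$.

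(2) The sets $\{c:\omega\in U_c\}$ are convex. A partition of unity therefore gives a continuous function $\gamma:\Omega\to(0,\infty)$ with $\omega\in U_{\gamma(\omega)}$. By (1), $\omega=\Pi_{\gamma(\omega)}(\xi-\gamma(\omega)\eta)$. So the identity map of $\Omega$ factors through the contractible space $(0,\infty)\times\mathbb C^+$.

(3) Let $x\in\mathbb C^+$ be close to $c_0>0$, and put $c=\operatorname{Re}x$. Then $u=(x-c)v(x)$ is a small element of $\mathbb C^+$, and $(xv(x),v(x))=\Pi_c(u)$.

Conversely, suppose that points $(\xi_n,\eta_n)\in\Omega$ converge in $(0,\infty)^2$, and put $c_n=\operatorname{Re}x_n$. Then $u_n=\xi_n-c_n\eta_n=i\eta_n\operatorname{Im}x_n$ eventually lies in $\mathbb C^+$ and tends to $0$. By (1) these points equal $\Pi_{c_n}(u_n)$, so $\eta_n=v(x_n)$ for large $n$. ∎

The next lemma compares a support of positive length with a single point.

**Lemma 3.2.** Let $0<a\le b$.

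1. For $x\in\mathbb C^+$ there are $c\in[a,b]$ and $\kappa\in(0,1]$ such that $x-c=\kappa S_{a,b}(x)$.
2. Assume (L$_r$). Suppose that $b_n\in[a,b]$, $b_n\to b'$, $\omega_n\in\Omega$ and $S_{a,b_n}(x_n)\eta_n\to\zeta\in\mathbb C^+$. Then a subsequence of $(\omega_n)$ converges either to a point of $\Omega$, or to a point $\Pi_c(0)$ with $c\in[a,b']$ and $|\zeta|=\sqrt{(c-a)(b'-c)}\,v(c)$.

*Proof.* (1) Write $x-a=d_ae^{i\phi_a}$ and $x-b=d_be^{i\phi_b}$. Take $c=(ad_b+bd_a)/(d_a+d_b)$, the foot of the angle bisector at $x$. Then

$$
x-c=\frac{2\sqrt{d_ad_b}}{d_a+d_b}\cos\Big(\frac{\phi_b-\phi_a}2\Big)S_{a,b}(x).
$$

(2) By (1) and Lemma 3.1, for large $n$ we have $\omega_n=\Pi_{c_n}(\kappa_nS_{a,b_n}(x_n)\eta_n)$. Pass to a subsequence with $c_n\to c$ and $\kappa_n\to\kappa\in[0,1]$. Then $\omega_n\to\Pi_c(\kappa\zeta)$. If $\kappa=0$, then $x_n\to c$ and $\eta_n\to v(c)$, which gives the formula for $|\zeta|$. ∎

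**Theorem 3.3.** For a weight $w$ and $r\ge1$, the following are equivalent.

- (i) The weight $w$ is $r$-admissible.
- (ii) Every $c>0$ lies in arbitrarily short intervals $(a,b)$ for which $X^r$ is FID.
- (iii) Condition (L$_r$) holds.

In this case, $X^r$ is UI on every support if and only if every $\psi_c$ is univalent.

*Proof.* The implication (i)⇒(ii) is clear.

*(ii)⇒(iii).* Let $(a_n,b_n)$ be such intervals shrinking to $c$, with midpoints $c_n$. Put $x=z^{1/r}$ and

$$
g(z)=(x-c)v(x),\qquad Q_n(z)=S_{a_n,b_n}(x)v(x).
$$

Choose a disc $\Delta$ centered at $c^r$ such that, on its closure, $x$ and $v(x)$ are analytic, $\operatorname{Re}v(x)>0$ and $\operatorname{Re}g'>0$. Let $\tilde G_n$ be the Cauchy transform of the unnormalized density $\pi^{-1}\sqrt{(b_n-x)(x-a_n)}\,v(x)$ in the variable $z$. The total mass $m_n$ of this density tends to $0$.

The jumps of $\tilde G_n$ and $Q_n$ across the support cancel, so $V_n:=\tilde G_n+Q_n$ is analytic in $\Delta$. It is real on the real axis. It converges to $g$ uniformly on $\partial\Delta$, hence on $\Delta$. On a smaller concentric disc $\Delta'$ we therefore have $\operatorname{Re}V_n'>0$ for large $n$, and so $\operatorname{Im}V_n>0$ on $\Delta'\cap\mathbb C^+$.

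The continuation of $\tilde G_n|_{\mathbb C^-}$ through the support is $G_n=V_n+Q_n$. Fix a small $s_0>0$. On the arc $\{(c_n+is)^r:0\le s\le s_0\}\subset\Delta'$, the factor $S_{a_n,b_n}$ is a positive multiple of $i$, so $\operatorname{Im}G_n>0$. On a fixed small disc $D$ around $(c+is_0)^r$ we have $G_n\to2g$ uniformly, so $\operatorname{Im}G_n>0$ there too for large $n$.

By Lemma 2.1 there are Pick functions $R_n$ such that $K_n(u)=m_n/u+R_n(u)$ satisfies $K_n\circ\tilde G_n=\mathrm{id}$ on $\mathbb C^-$. This identity continues along the arc into $D$. Hence $R_n(G_n(z))\to z$ on $D$.

By normality, a subsequence of $(R_n)$ converges to a Pick function $R$. It satisfies $R(2g(z))=z$ on $D$, and thus on $\Delta\cap\mathbb C^+$. We take $\psi_c(u)=R(2u)^{1/r}$. If the $K_n$ are univalent, then so is $\psi_c$, by Hurwitz's theorem.

*(iii)⇒(i).* Fix $a<b$. Scale $w$ so that $\pi^{-1}\sqrt{(b-x)(x-a)}\,v(x)$ is the density of $X^r$. This density is Hölder continuous on $\mathbb R$. Its Cauchy transform $\tilde G$ is therefore bounded, and continuous up to the real axis from each side.

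Glue $\mathbb C^-$ to $\Omega$ along $(a^r,b^r)$, using the coordinate $z=x^r$ and Lemma 3.1(3). This gives a Riemann surface $\Sigma=\mathbb C^-\cup(a^r,b^r)\cup\Omega$. The function $z$ is analytic on $\Sigma$ and maps $\Omega$ into $\mathbb C^+$. By the jump formula,

$$
G:=\tilde G(z)\ \text{ on }\mathbb C^-,\qquad G:=\tilde G(z)+2S_{a,b}(x)\eta\ \text{ on }\Omega \tag{3.1}
$$

extends analytically to $\Sigma$. The set $\Sigma^+:=\{\operatorname{Im}G>0\}$ contains $\mathbb C^-\cup(a^r,b^r)$. We show that $G:\Sigma^+\to\mathbb C^+$ is biholomorphic.

*Step 1: the map is proper.* Suppose that $G(\omega_n)\to u\in\mathbb C^+$. If infinitely many $\omega_n$ lie in $\mathbb C^-\cup(a^r,b^r)$, they accumulate in that set, because $\tilde G$ vanishes at infinity and is real on the rest of $\mathbb R$.

Otherwise we use (3.1). On $\Omega$ the function $\tilde G(z)$ is bounded and has negative imaginary part. So a subsequence of $S_{a,b}(x_n)\eta_n$ converges to some $\zeta\in\mathbb C^+$. Lemma 3.2 gives an accumulation point in $\Omega$, or one of the form $\Pi_c(0)$. In the latter case $a<c<b$, since $\zeta\ne0$. In either case the point lies in $\Sigma^+$.

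*Step 2: the map has degree one.* By properness, all values are taken equally often, counting multiplicity. Take $u=it$ with

$$
t>\sup|\tilde G|+2(b-a)\max_{[a,b]}v.
$$

All preimages of $u$ lie in $\Omega$. For $0\le s\le1$, define on $\Omega$

$$
F_s:=s\tilde G(z)+2S_{a,\,a+s(b-a)}(x)\eta-it.
$$

At the zeros of $F_s$, the middle term is uniformly bounded and has imaginary part at least $t$. Our choice of $t$ excludes the second alternative of Lemma 3.2(2). Hence $\{(s,\omega):F_s(\omega)=0\}$ is compact in $[0,1]\times\Omega$. By Rouché's theorem, the number of zeros is independent of $s$. By Lemma 3.1(1), $F_0=2(\xi-a\eta)-it$ has exactly one zero, and it is simple. The same follows for $F_1=G-it$.

*Step 3: conclusion.* The function $K:=z\circ G^{-1}$ extends $\tilde G^{-1}$ to $\mathbb C^+$. If $K(u)=z\in\mathbb C^-$, then $K(u)-1/u=z-1/\tilde G(z)$. This has nonnegative imaginary part, by the standard inequality for reciprocal Cauchy transforms. Otherwise both $K(u)$ and $-1/u$ have nonnegative imaginary part. Lemma 2.1 shows that $X^r$ is FID.

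Finally, suppose that every $\psi_c$ is univalent. If two distinct points of $\Sigma^+$ had the same $z$, they would lie in $\Omega$ and have the same $x$. By (3.1), $S_{a,b}(x)\eta\in\mathbb C^+$ at both points. By Lemma 3.2(1), both lie in a common $U_c$, where $x=\psi_c(\xi-c\eta)$ is injective. This is a contradiction, so $K$ is univalent. ∎

## 4 Free infinite divisibility for weighted distributions with free Poisson term

We start with a sufficient condition for admissibility.

**Lemma 4.1.** Let $w$ be a weight, $r\ge1$ and $\sigma\in[0,\infty]$. Let $\chi\in\mathcal P$ be a bijection of $(0,\infty)$, and put $\theta=\arg\chi$. Suppose that $L=\log(\chi\,w(\chi))$ continues to $\mathbb C^+$ with bounded imaginary part $H$, and that

- **(A1)** $H\ge\pi+(r-1)\theta$ on $(-\sigma,0)$;
- **(A2)** $H\le-\pi+r\theta$ on $(-\infty,-\sigma)$;
- **(A3)** $r\theta<\pi$ at every point of $\mathbb C^+$ where $H>0$.

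Then $w$ is $r$-admissible. If $\chi$ is univalent on $\mathbb C^+$, then $X^r$ is UI on every support.

*Proof.* Let $g=(\chi-c)e^L\chi^{-r}$, which equals $(\chi-c)v(\chi)$ on $(0,\infty)$. Its argument is $\Phi=\arg(\chi-c)+H-r\theta$. Since $\theta\le\arg(\chi-c)\le\pi$, Lemma 2.2 applies with $y_0=\chi^{-1}(c)$.

On $T(\mathbb C^+)$ we have $\Phi>0$, so $r\theta<\pi+H$. Together with (A3), this gives $r\theta<\pi$ there. Thus (L$_r$) holds with $\psi_c=\chi\circ T$, and Theorem 3.3 applies. ∎

**Theorem 4.2.** Let $r\ge1$. A weight $w$ is $r$-admissible if and only if there are $\tau\in[0,1]$ and $A,B\in\mathcal P$ such that (1.2) holds, with $x$ ranging over all of $(0,\infty)$.

*Proof.* We parametrize the line in (1.2) by $y=p/q$, and put

$$
p=\frac{y}{\tau y+1-\tau},\qquad q=\frac1{\tau y+1-\tau},\qquad \sigma=\frac{1-\tau}{\tau}\in[0,\infty]. \tag{4.1}
$$

For $y\in\mathbb C^+$ we have $\arg q\le0\le\arg p$ and $\arg p-\arg q=\arg y$. The boundary value of $(\arg p,\arg q)$ is $(\pi,0)$ on $(-\sigma,0)$ and $(0,-\pi)$ on $(-\infty,-\sigma)$.

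*Sufficiency.* Put $\chi=(A(p)/B(q))^{1/r}$. By (2.1), $0\le r\theta\le\arg y<\pi$. Hence $\chi\in\mathcal P$ and (A3) holds. Moreover $e^L=pqA(p)^{1-1/r}/B(q)$, so (A1) and (A2) hold with equality.

*Necessity.* By Theorem 3.3, the surface $\Omega$ of Section 3 is available.

*Step 1: uniformization.* Let $\hat\Omega$ be the union of $\Omega$, $\Gamma$ and the complex conjugate of $\Omega$. By Lemma 3.1 and van Kampen's theorem, $\hat\Omega$ is a simply connected submanifold of $\mathbb C^2$. The nonconstant function $x$ maps it into $\mathbb C\setminus(-\infty,0]$, so it is conformally a disc.

Complex conjugation is an antiholomorphic involution of $\hat\Omega$ with fixed set $\Gamma$. We may therefore arrange that $\Gamma$ corresponds to a diameter. We obtain a biholomorphic map

$$
y:\hat\Omega\to\mathbb C\setminus(-\infty,0],\qquad y(\Gamma)=(0,\infty),\quad y(\Omega)=\mathbb C^+.
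$$

Regard $\xi,\eta,x$ as functions of $y$, and put $\theta=\arg x$. Then $x$ belongs to $\mathcal P$ and is a bijection of $(0,\infty)$. At $\Pi_c(u)$ we have $\arg\eta=\arg u-\arg(x-c)$ and $\theta<\arg(x-c)$. Hence

$$
-\pi<\arg\eta<\arg\xi=\arg\eta+\theta<\pi\quad\text{on }\Omega. \tag{4.2}
$$

*Step 2: boundary values.* We use the following fact.

> **(F)** Suppose that $\log\xi$ and $\log\eta$ have finite limits along a sequence in $\Omega$, with $\lim\arg\xi<\pi$ and $\lim\arg\eta>-\pi$. Then the sequence converges in $\Omega\cup\Gamma$.

Indeed, if $\lim\arg\xi>0$, the limit point lies in $U_c$ for small $c$. If $\lim\arg\eta<0$, it lies in $U_c$ for large $c$. Otherwise both limiting arguments vanish, by (4.2). Parts (1) and (3) of Lemma 3.1 now give (F).

By (4.2), $\log\xi$ and $\log\eta$ have finite boundary values almost everywhere. By (F), almost every $t<0$ belongs to one of the sets

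$$
I_+=\{t<0:\arg\xi(t)=\pi\},\qquad I_-=\{t<0:\arg\eta(t)=-\pi\}.
$$

These sets are disjoint, since $\theta\le\pi$.

*Step 3: $I_-$ lies to the left of $I_+$.* The function $\Phi=\arg\eta+\arg(x-1)$ is an argument of $\xi-\eta$ with values in $(-\pi,2\pi)$. Hence its level set $\{\Phi=\pi/2\}$ equals $\Pi_1(i(0,\infty))$. This is a properly embedded line in $\Omega$. By the Jordan curve theorem, both $\{\Phi>\pi/2\}$ and $\{\Phi<\pi/2\}$ are connected.

Suppose that $t_1<t_2<0$ with $t_1\in I_+$ and $t_2\in I_-$. Choose $0<s_1<s_2$ with $x(s_1)<1<x(s_2)$, so that $\Phi(s_1)=\pi$ and $\Phi(s_2)=0$. Since $\arg\xi\le\Phi\le\arg\eta+\pi$, we can join $t_1$ to $s_1$ within $\{\Phi>\pi/2\}$, and $t_2$ to $s_2$ within $\{\Phi<\pi/2\}$. These are disjoint paths in $\mathbb C^+$ with interlacing endpoints, which is impossible.

Therefore, for some $\sigma\in[0,\infty]$,

$$
\arg\xi=\pi\ \text{ on }(-\sigma,0),\qquad \arg\eta=-\pi\ \text{ on }(-\infty,-\sigma). \tag{4.3}
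$$

*Step 4: the representation.* Put $\tau=1/(1+\sigma)$ and define $p,q$ by (4.1). The bounded harmonic function $r(\arg p+\arg q-\arg\eta)$ has boundary value $r\theta\in[0,\pi]$ on $(-\sigma,0)$, and $0$ elsewhere.

If $\tau<1$, then $p$ is an automorphism of $\mathbb C^+$ that takes $(-\sigma,0)$ onto $(-\infty,0)$. The reflection principle and Loewner's theorem give $(pq/\eta)^r=A(p)$ with $A\in\mathcal P$. If $\tau=1$, the same holds with $A$ constant.

Similarly, $r(\arg p+\arg q-\arg\xi)$ has boundary value $-r\theta$ on $(-\infty,-\sigma)$, and $0$ elsewhere. Hence $(pq/\xi)^r=B(q)$ with $B\in\mathcal P$. Restricting these two identities to $\Gamma$ gives (1.2). ∎

To compare different exponents, we use coordinates that do not depend on $r$. For $r\in E(w)$, embed the surface $\Omega$ in $\mathbb C^+\times\mathbb C$ by $(x,L)$, where $L=\log\eta+r\log x$. Call the image $\Omega_r$, and write $\sigma_r$ for the number in (4.3).

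Near the positive axis, every $\Omega_r$ contains the graph of $\log(xw(x))$ over $\mathbb C^+$. With $H=\operatorname{Im}L$, formula (4.3) becomes

$$
H=\pi+(r-1)\theta\ge\pi\ \text{ on }(-\sigma_r,0),\qquad H=-\pi+r\theta\le0\ \text{ on }(-\infty,-\sigma_r), \tag{4.4}
$$

while $H=0$ on $(0,\infty)$. By (4.2), (F) and the bound $r\theta<\pi$ on $\Omega_r$, the surface $\Omega_r$ is a closed submanifold of the open set

$$
\mathcal V_r:=\{(x,L):x\in\mathbb C^+,\ \min(0,r\theta-\pi)<H<\pi+(r-1)\theta\}.
$$

The identity theorem therefore gives the following principle.

> **(P)** If an analytic map from a connected Riemann surface into $\mathcal V_r$ sends a nonempty open set into $\Omega_r$, then all its values lie in $\Omega_r$.

**Lemma 4.3.** Let $H$ be bounded and harmonic on $\mathbb C^+$, and let $\sigma\in(0,\infty]$. Suppose that $H\ge\pi$ on $(-\sigma,0)$ and $H\le0$ on the rest of $\mathbb R$. Then $\{H>0\}$ and $\{H<\pi\}$ are connected and simply connected, and their intersection is connected.

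*Proof.* One component of $\{H>0\}$ contains a one-sided neighborhood of $(-\sigma,0)$. On any other component, $\limsup H\le0$ at all boundary points except possibly $0$ and $-\sigma$. The maximum principle for bounded harmonic functions rules this out. The same argument applies to $\{H<\pi\}$.

Both sets are simply connected by the maximum principle. They cover the simply connected space $\mathbb C^+$, so their intersection is connected by the Mayer–Vietoris sequence. ∎

**Theorem 4.4.** Let $w$ be a weight with $E(w)\neq\emptyset$. Then $E(w)$ is a closed interval. It is unbounded if and only if $xw(x)$ is nonincreasing.

*Proof.* The set $E(w)$ is closed because FID is weakly closed. Let $r\in E(w)$. If $\sigma_r=0$, then $H\le0$ on $\Omega_r$, so $xw(x)$ is nonincreasing. If $\sigma_r>0$, then $xw(x)=pqA(p)^{1-1/r}/B(q)$ tends to $0$ as $x\to0$. Thus

$$
\sigma_r=0\iff xw(x)\text{ is nonincreasing}. \tag{4.5}
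$$

In this case, (4.4) and Lemma 4.1 show that every larger exponent is admissible, and the theorem follows.

From now on, suppose that $(xw)'$ is positive somewhere. For $r\in E(w)$, the set $N_r:=\Omega_r\cap\{0<H<\pi\}$ is connected by Lemma 4.3. It lies in $\mathcal V_{r'}$ for every $r'\ge1$. All the sets $N_r$ share a piece of the graph of $\log(xw)$, above a point where $(xw)'>0$. By (P), $N_r=N$ is independent of $r\in E(w)$. Since $0<\theta<\pi/r$ on $N$, the set $E(w)$ is bounded.

Let $r_1<r_2$ belong to $E(w)$, and put

$$
M:=(\Omega_{r_1}\cap\{H<\pi\})\cup(\Omega_{r_2}\cap\{H>0\}).
$$

The two pieces intersect in $N$. By Lemma 4.3 and van Kampen's theorem, $M$ is a simply connected Riemann surface. Since $x$ maps it nonconstantly into $\mathbb C^+$, it is conformally a disc.

The surface $M$ has two free boundary arcs. In the $y$-coordinate of $\Omega_{r_1}$, the first is the open arc of $\mathbb R\cup\{\infty\}$ from $0$ to $-\sigma_{r_1}$ that contains $(0,\infty)$. In the $y$-coordinate of $\Omega_{r_2}$, the second is $(-\sigma_{r_2},0)$. By reflection, the uniformization of $M$ extends analytically across these arcs. It maps them bijectively onto disjoint open arcs $J_1,J_2$ of the unit circle.

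We claim that $J_1\cup J_2$ has full measure. Take a radius that ends outside $J_1\cup J_2$ and along which $x$ and $H$ have limits. It eventually stays in $\Omega_{r_1}\cap\{H<2\pi/3\}$ or in $\Omega_{r_2}\cap\{H>\pi/3\}$. In the corresponding $y$-coordinate it tends to the boundary. It cannot accumulate on the free arc, by the choice of its endpoint. It cannot accumulate on the complementary open arc, by (4.4). Hence it converges to $0$ or to $-\sigma_{r_j}$.

By Lindelöf's theorem, the limit of $x$ along this radius is the angular limit of $x$ at that point. There are at most four such values. The uniqueness theorem of F. and M. Riesz now proves the claim. So the complement of $J_1\cup J_2$ consists of two points.

We may therefore identify $M$ with $\mathbb C^+$ so that $x$ is a bijection of $(0,\infty)$ belonging to $\mathcal P$, and

$$
H=\pi+(r_2-1)\theta\ \text{ on }(-\sigma,0),\qquad H=-\pi+r_1\theta\ \text{ on }(-\infty,-\sigma) \tag{4.6}
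$$

for some $\sigma\in(0,\infty]$. Wherever $H>0$ we are in $\Omega_{r_2}$, so $r_2\theta<\pi$. Lemma 4.1 applies to every $r\in[r_1,r_2]$. ∎

**Corollary 4.5.** Let $w$ be a weight.

1. The weight $w$ is $r$-admissible for all $r\ge1$ if and only if $1/w\in\mathcal P^{-1}$.
2. In this case, let $\varphi$ be the inverse function of $1/w$. If $\varphi$ is univalent on $\mathbb C^+$, then $X^r$ is UI for all supports and all $r\ge1$. Otherwise there is a support on which $X$ is not UI.
3. The weight $w$ is $r$-admissible for all $r\le-1$ if and only if $x^3w(x)\in\mathcal P^{-1}$.

*Proof.* Suppose that $E(w)=[1,\infty)$. By Theorem 4.4 and (4.5), $\sigma_1=0$. So the proof of Theorem 4.2 for $r=1$ gives $\tau=1$ and $\eta=1/(A(1)y)$. Since $x$ is an operator monotone bijection as a function of $y$, we get $1/w\in\mathcal P^{-1}$, and $x=\varphi(A(1)y)$ on $\Omega$.

Moreover $\operatorname{Im}\eta<0$ on $\Omega$, so any two points of $\Omega$ lie in $U_c$ for large $c$. If $X$ is UI on every support, Theorem 3.3 shows that $x$ is injective on $\Omega$. Hence $\varphi$ is univalent.

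Conversely, let $1/w\in\mathcal P^{-1}$. Apply Lemma 4.1 with $\chi=\varphi$ and $\sigma=0$. Here $H=\theta-\arg y\le0$, so the assumptions hold for every $r\ge1$. This proves (1) and (2).

For (3), note that $X^{-1}\sim\mu^{w^*}_{1/b,1/a}$ with $w^*(x)=x^{-3}w(1/x)$. We have $1/w^*(x)=1/h(1/x)$ for $h(x)=x^3w(x)$, so (1) applies. ∎

**Example 4.6.**

(1) Uchiyama's product theorem [Uch06] states that $\mathcal P\cdot\mathcal P^{-1}\subset\mathcal P^{-1}$. Hence Corollary 4.5(1) applies whenever

$$
\frac1{w(x)}=x\prod_{j=1}^nA_j(x)^{\gamma_j},\qquad A_j\in\mathcal P,\quad\gamma_j\ge0.
$$

Here $\varphi$ is univalent, because the right-hand side is an analytic left inverse of $\varphi$ on $\mathbb C^+$. The choice $1/w=x\cdot x^t\cdot(\sum_k\alpha_kx^{t-l_k})^{-1}$, with $t\ge0$ and $l_k\in[t,t+1]$, recovers [MU18, Theorem 4.1].

(2) Fix any GPFP weight, with any positive coefficients, and suppose that it is admissible for all $|r|\ge1$. Theorem 4.4, applied to $w$ and $w^*$, shows that $xw$ is nonincreasing and $x^2w$ is nondecreasing. This forces all $l_k\in[0,1]$. Thus the hypothesis of [MU18] for the range $|r|\ge1$ cannot be relaxed for any choice of coefficients.

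(3) The function $\varphi(t)=t+t/(1+t)$ belongs to $\mathcal P$, and $\varphi'(-1+i)=0$. The corresponding weight is

$$
w(x)=\frac2{x-2+\sqrt{x^2+4}}.
$$

For this weight, $X^r$ is FID for all supports and all $r\ge1$, but $X$ is not UI on some support.

(4) Take $r=1$, $\tau=1/2$ and $A(t)=B(t)=t^{1/\gamma}$ with $\gamma>1$. Theorem 4.2 shows that the non-monotone weight $x^{\gamma-1}(1+x^\gamma)^{1/\gamma-2}$ is $1$-admissible.

## 5 Non free infinite divisibility for weighted distributions

If $r\ge1$ and $r\notin E(w)$, Theorem 3.3 gives a point $c>0$ such that $X^r$ fails to be FID on *every* sufficiently short support containing $c$. We first show that Theorem 4.4 leaves no further restriction on the interval $E(w)$.

**Theorem 5.1.** Every nonempty closed interval contained in $[1,\infty)$ equals $E(w)$ for some weight $w$. In particular, for each $r_0\ge1$ there is a weight with $E(w)=\{r_0\}$.

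*Proof.* Fix an irrational $\beta\in(0,1)$, and put

$$
f(t)=t^{1/2}+(1+t)^\beta-1.
$$

This is a bijection of $(0,\infty)$ belonging to $\mathcal P$.

Let $1\le r_1\le r_2<\infty$. Put $p=y/(1+y)$, $q=1/(1+y)$ and $k=f^{1/r_2}$. Define $\chi$ and $w$ by

$$
\chi=\frac{k(p)}{k(q)},\qquad e^L=\chi\,w(\chi)=pq\,k(p)^{r_2-1}k(q)^{-r_1}. \tag{5.1}
$$

By (2.1), $0\le r_2\theta<\pi$ on $\mathbb C^+$. So $\chi$ belongs to $\mathcal P$ and is a bijection of $(0,\infty)$, and $w$ is a weight. The boundary values (4.6) hold with $\sigma=1$. Lemma 4.1 gives $[r_1,r_2]\subset E(w)$. From (4.6) and the maximum principle we also get

$$
-\pi+r_1\theta<H<\pi+(r_2-1)\theta\quad\text{on }\mathbb C^+. \tag{5.2}
$$

*No smaller exponent is admissible.* Suppose that $r\in E(w)$ and $r<r_1$. The set $\{H<\pi\}\subset\mathbb C^+$ is connected by Lemma 4.3, and $(\chi,L)$ maps it into $\mathcal V_r$ by (5.2). Near the positive axis, its image lies on the graph of $\log(xw)$. By (P), the whole image lies in $\Omega_r$.

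Let $y\to-2$ in $\mathbb C^+$. Then $p\to2$, $q\to-1$ from below, and

$$
f(q)=-1-i+(1+q)^\beta+O(|1+q|).
$$

Thus $(\chi,L)$ converges to a point $\omega_*=(x_*,L_*)$ with $\theta_*=3\pi/(4r_2)$ and $H_*=-\pi+r_1\theta_*$. Since $r<r_1$, this point lies in $\mathcal V_r$, and hence in $\Omega_r$.

The functions $x$ and $h:=e^Lx^{-r_1}$ are analytic and nonconstant on the connected surface $\Omega_r$. So $x-x_*$ and $h-h(\omega_*)$ vanish to positive integer orders at $\omega_*$, and the ratio

$$
\frac{\log|x-x_*|}{\log|h-h(\omega_*)|}
$$

has a rational limit there. On the other hand, $|\chi-x_*|$ is comparable to $|y+2|^\beta$, whereas $h=pq\,k(p)^{r_2-r_1-1}$ is analytic in $y$ at $-2$. The limit is therefore $\beta/n$ for a positive integer $n$. This is a contradiction.

*No larger exponent is admissible.* Suppose that $r\in E(w)$ and $r>r_2$. The connected set $\{H>0\}$ is mapped into $\mathcal V_r$, by (5.2). Since $xw(x)\to0$ as $x\to0$, this set contains a half-disc around a point of the positive axis where $(xw)'>0$. By (P), its image lies in $\Omega_r$.

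Now let $y\to-1/2$, so that $p\to-1$ and $q\to2$. The limit point has $\theta_*=3\pi/(4r_2)$ and $H_*=\pi+(r_2-1)\theta_*$, so it lies in $\mathcal V_r$. We reach the same contradiction with

$$
h=e^Lx^{1-r_2}=pq\,k(q)^{r_2-r_1-1}.
$$

Hence $E(w)=[r_1,r_2]$.

*Unbounded intervals.* For $[r_1,\infty)$, take $\chi=f(1/y)^{-1/r_1}$ and $\chi\,w(\chi)=\chi^{r_1}/y$. Then $H=r_1\theta-\arg y\le0$, and Lemma 4.1 with $\sigma=0$ gives $[r_1,\infty)\subset E(w)$. For $1\le r<r_1$, the map $(\chi,L)$ sends all of $\mathbb C^+$ into $\mathcal V_r$. The argument for smaller exponents applies at $y=-1$ with $h=1/y$. ∎

We end with GPFP weights whose exponents are $l=(0,1,2)$. The second counterexample of [MU18] has $l=(0,2)$ and corresponds to $\alpha_2=0$ below.

**Theorem 5.2.** Let $w(x)=\alpha_1x^{-1}+\alpha_2x^{-2}+\alpha_3x^{-3}$, with $\alpha_1,\alpha_3>0$ and $\alpha_2\ge0$.

1. If $\alpha_2^2\ge3\alpha_1\alpha_3$, then $X^r$ is UI for all $0<a<b$ and all $r\ge1$.
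2. If $\alpha_2^2<3\alpha_1\alpha_3$, there is $c>0$ such that $X$ is not FID on any sufficiently short support containing $c$.

*Proof.* Put $P(z)=\alpha_1z+\alpha_2z^2+\alpha_3z^3$, so that $w(x)=P(1/x)$. The function $xw(x)$ is decreasing. By Theorem 4.4 and Corollary 4.5, $1\in E(w)$ if and only if $P\in\mathcal P^{-1}$.

In case (1), both zeros of $P'$ are negative. Let $z_0$ be the larger one. Since $\operatorname{Im}P(s+it)=t(P'(s)-\alpha_3t^2)$, the polynomial $P$ maps the domain

$$
\{s+it:\ s>z_0,\ 0<t<\sqrt{P'(s)/\alpha_3}\}
$$

properly into $\mathbb C^+$. It has no critical point there, so it is a covering of $\mathbb C^+$ and hence biholomorphic. Thus $P^{-1}$ is a univalent Pick function. So is $\varphi(t)=1/P^{-1}(1/t)$, and Corollary 4.5 applies.

In case (2), $P'>0$ on $\mathbb R$, so $P^{-1}$ is real analytic on $\mathbb R$. If it were operator monotone on $(0,\infty)$, the identity theorem would make it operator monotone on $\mathbb R$. It would then be affine, which is false. Hence $1\notin E(w)$, and Theorem 3.3 gives the point $c$. ∎
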